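\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,booktabs,geometry,paralist,hyperref}

\newtheorem{pr}{Problem}
\newcommand{\inp}{\textsf{Input: }}
\newcommand{\ques}{\textsf{Question: }}
\newcommand{\poa}{\textnormal{\textsc{poa}}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PP}{\mathsf{P}}

\title{Pareto optimal coalitions of fixed size with short ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Players with complete preference lists over each other are to be divided into rooms of prescribed capacities, and each of them judges a room by her best or by her worst roommate. Cseh, Fleiner and Harj\'an found Pareto optimal assignments efficiently in three settings with strict lists, and proved hardness for lists with arbitrarily long ties. We determine how much indifference can be tolerated. If the worst roommate counts, we give polynomial algorithms for 3-person rooms with any number of ties of length two, and for arbitrary capacities with one such tie per list. In both settings, one tie of length three per list makes the problem $\NP$-hard. Moreover, ties of length at most eleven make it $\NP$-hard for every fixed room size $r\ge3$. If the best roommate counts, then for every fixed room size $r\ge 3$ the problem is polynomial for strict lists and $\NP$-hard with one tie of length two per list.
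\end{abstract}

\section{Introduction}

People who rank their potential roommates are often unable to separate two or three of the candidates. It is tempting to break such ties arbitrarily and to run a mechanism designed for strict preferences. This can destroy efficiency, since a choice that is irrelevant to one player may matter a great deal to the others.

We work in the model of Cseh, Fleiner and Harj\'an~\cite{CFH19}. There are $n$ players and a collection of rooms with $n$ beds in total. Every bed must be taken, and every player ranks all other players. An assignment is \emph{Pareto optimal}, or a \poa, if any change that helps some player hurts another one. The settings we consider differ in three respects.
\begin{enumerate}[(i)]
\item A player evaluates her room by the \emph{best} or by the \emph{worst} roommate in it.
\item The rooms have a common \emph{capacity}, such as 3, or arbitrary capacities given in the input.
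\item The \emph{ties} in a list are limited in their length, or in both their length and their number.
\end{enumerate}
Verifying Pareto optimality is intractable already for strict lists, and so is deciding the existence of a \poa\ when lists may be incomplete~\cite{CFH19}. Limiting the ties cannot help there. Our subject is the third problem of~\cite{CFH19}, that of \emph{finding} a \poa\ for complete lists.

\subsection{Related literature}

\paragraph{Rooms of fixed size.} The closest work is the classification in~\cite{CFH19}. For strict lists, serial dictatorship finds a \poa\ if the worst roommate counts, and also if the best roommate counts and all rooms have three beds. The problem is hard for strict lists if the best roommate counts and the capacities are unbounded. With ties it is hard under both criteria, even for 3-person rooms. These last two reductions use ties whose length grows linearly with~$n$. Later papers on prescribed coalition sizes treat other preferences or other solution concepts, for example diversity preferences~\cite{BE20}, envy-freeness~\cite{MCM22} and individual rationality~\cite{FGMS26,SS26}. We know of no earlier polynomial algorithm in the model of~\cite{CFH19} that allows a tie in every list and many rooms with three or more beds.

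\paragraph{Hedonic games.} Aziz, Brandt and Harrenstein~\cite{ABH13} relate Pareto optimality to the question whether all players can obtain a most preferred coalition simultaneously. If that question is $\NP$-hard, then so is finding a Pareto optimal partition. The three reductions just mentioned rest on this link. Aziz et al.\ also solve the case of rooms with at most two beds, with arbitrary ties.

\paragraph{Graphs of bounded degree.} Partitioning a graph into triangles is easy for maximum degree 3 and $\NP$-complete for maximum degree~4~\cite{RKB13}. McKay and Manlove~\cite{MM22} show that for fixed $r$, a largest family of vertex-disjoint $r$-cliques can be found in polynomial time if the maximum degree is below $5r/3-1$. Schierreich and Schlotter~\cite[Theorem~3]{SS26} prove that it is $\NP$-complete to form triples in which everybody has a friend, when each player has three or four friends. Together with~\cite{ABH13}, this gives hardness for the best roommate criterion and 3-person rooms with one tie of length at most four per list.

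\subsection{Our contribution}

Our results are listed below and in Table~\ref{ta:results}. Throughout, lists are complete and every room has at least two beds.
\begin{itemize}
\item If the worst roommate counts, a \poa\ can be found in polynomial time for 3-person rooms with \emph{any number of ties of length two} (Theorem~\ref{th:three}), and for \emph{arbitrary capacities} with at most one tie per list, of length two (Theorem~\ref{th:onetie}). In neither theorem can length two be raised to three, unless $\PP=\NP$ (Theorem~\ref{th:tie3}). Ties of any bounded length can be handled if the number of rooms is bounded (Theorem~\ref{th:few}).
\item If the worst roommate counts, ties of length at most 11 cause hardness for \emph{every} fixed room size $r\ge3$ (Theorem~\ref{th:eleven}). For large $r$ the method of~\cite{ABH13,CFH19} cannot show this, because it is then easy to decide whether everybody can get a most preferred room.
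\item If the best roommate counts, then for every fixed room size $r\ge3$, strict lists are easy (Theorem~\ref{th:beststrict}) and one tie of length two per list is hard (Theorem~\ref{th:besthard}).
\end{itemize}
This settles 3-person rooms for every bound on the tie length. It also settles all settings of~\cite{CFH19} with complete lists for every bound on the total amount of indifference in a list (Corollary~\ref{co:main}). We do not determine the exact critical tie length for the worst roommate criterion and larger rooms.

\begin{table}[t]
\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\toprule
capacities & & best roommate counts & worst roommate counts\\
\midrule
all 3 & easy & strict~\cite{CFH19} & ties of length 2, Thm~\ref{th:three}\\
 & hard & one tie of length 2, Thm~\ref{th:besthard} & one tie of length 3, Thm~\ref{th:tie3}\\
\midrule
all $r$, fixed $r\ge4$ & easy & strict, Thm~\ref{th:beststrict} & one tie of length 2, Thm~\ref{th:onetie}\\
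 & hard & one tie of length 2, Thm~\ref{th:besthard} & ties of length 11, Thm~\ref{th:eleven}\\
\midrule
arbitrary & easy & none & one tie of length 2, Thm~\ref{th:onetie}\\
 & hard & strict~\cite{CFH19} & one tie of length 3, Thm~\ref{th:tie3}\\
\bottomrule
\end{tabular}
\medskip
\caption{Finding a \poa\ for complete lists. The entries are upper bounds that apply to each list.}
\label{ta:results}
\end{table}

\section{Preliminaries}

We first fix the notation, and then collect the problems from which our reductions start.

\subsection{Problem definition}

An instance has a set $P$ of $n$ players and capacities $r_1,\dots,r_k\ge2$ with sum~$n$. The list of a player $a$ is an ordered partition of $P\setminus\{a\}$ into indifference classes, the best class coming first. The \emph{rank} of a player in this list is the index of her class. A \emph{tie} is a class with at least two members, and its \emph{length} is its size. When we speak of the $j$th choice of a player, each tie is written out in an arbitrary order. The \emph{indifference} of a list is $n-1$ minus the number of its classes. So indifference 0 means a strict list, and indifference 1 means a single tie, of length two.

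A \emph{room} is a set of players whose size is one of the capacities. A \emph{partial assignment} is a family of disjoint rooms whose sizes form a submultiset of the capacities. It \emph{covers} the players in these rooms, and it is an \emph{assignment} if it covers~$P$. The \emph{cost} of a player is the smallest rank of a roommate of hers if the best roommate counts, and the largest such rank if the worst roommate counts.

\begin{definition}
An assignment $M'$ dominates an assignment $M$ if no player has a larger cost in $M'$ than in $M$, and some player has a smaller one. A \poa\ is an assignment that is not dominated.
\end{definition}

A \poa\ always exists, as an assignment of minimum total cost is one. A room containing $a$ is \emph{ideal} for $a$ if no room gives her a smaller cost. An assignment is ideal if each player has an ideal room in it. The following observation is from~\cite{ABH13}.

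\begin{lemma}\label{le:ideal}
If an ideal assignment exists, then every \poa\ is ideal.
\end{lemma}
\begin{proof}
An ideal assignment dominates all assignments that are not ideal.
\qed\end{proof}

Suppose that the worst roommate counts and that $r$ is the smallest capacity. The \emph{top set} $N[a]$ consists of $a$ and all players she ranks at least as high as her $(r-1)$th choice. We write $N(a)=N[a]\setminus\{a\}$. A room containing $a$ is ideal for her exactly if it is a subset of $N[a]$. If ties have length at most $t$, then $r\le|N[a]|\le r+t-1$.

\subsection{Relevant hard problems}

\begin{pr}\textsc{degree-4 triangle cover}\\
\inp A simple graph of maximum degree at most 4.\\
\ques Can its vertex set be partitioned into triangles?
\end{pr}

This problem is $\NP$-complete by van Rooij, van Kooten Niekerk and Bodlaender~\cite{RKB13}. We may assume that all degrees are at least 2 and that 3 divides the number of vertices.

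\begin{pr}\textsc{exact cover by $r$-sets}\\
\inp A set $X$ of size divisible by $r$, and a family of $r$-element subsets of $X$.\\
\ques Does some subfamily partition $X$?
\end{pr}

This problem is $\NP$-complete for each fixed $r\ge3$. Indeed, take an instance of 3-dimensional matching~\cite{GJ79} and replace every element of the first class by $r-2$ copies.

Our last problem concerns 4-regular graphs in which some vertices are marked as \emph{switches}. At a switch, the four incident edges are divided into two pairs. Two distinct edges incident to $v$ are \emph{compatible at $v$} if $v$ is not a switch, or if they form one of its pairs.

\begin{pr}\textsc{switch orientation}\\
\inp A simple 4-regular graph with switches.\\
\ques Can each edge be given to one of its ends so that every vertex $v$ receives exactly two edges, and these are compatible at $v$?
\end{pr}

\begin{claim}
\textsc{switch orientation} is $\NP$-complete.
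\end{claim}
\begin{proof}
Membership in $\NP$ is clear. Given clauses of three unnegated variables, it is $\NP$-complete to decide whether some truth assignment gives each clause both a true and a false variable~\cite{Sch78}. Add a new variable to each clause. The question becomes whether each clause can have exactly two true entries out of four. Then repeat each extended clause three times, so that all variables occur at least three times.

Create a switch for every occurrence of a variable, and join the switches of each variable in a cycle. For every clause $C$, add two unmarked vertices $C'$ and $C''$, both adjacent to the four switches of~$C$. At each of these switches, the \emph{backward pair} consists of the edges to $C'$ and to the previous switch on the cycle. The \emph{forward pair} consists of the edges to $C''$ and to the next switch. The graph is simple and 4-regular.

The edges of a cycle are each given to exactly one end if and only if all its switches receive their forward pairs or all receive their backward pairs. Read these two options as true and false. The edges left for $C'$ are then those of the true entries of $C$, and the edges left for $C''$ are those of the false entries. Both vertices receive two edges if and only if $C$ has exactly two true entries.
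\qed\end{proof}

\section{Finding a Pareto optimal assignment}

\subsection{Easy cases}

Our first two algorithms repeatedly fill a few rooms for good and delete their occupants. With ties, the difficulty lies in recognizing rooms that will never have to be reopened.

\begin{definition}
Let $Q$ be a nonempty partial assignment covering the set $X$. We call $Q$ safe if the following holds for every assignment $M$ in which no player of $X$ is worse off than in~$Q$. The set $X$ is a union of rooms of $M$, these rooms use the same capacities as $Q$, and no player of $X$ is better off in $M$ than in $Q$.
\end{definition}

In particular, $Q$ is safe if every such $M$ contains~$Q$. The \emph{reduced instance} is obtained by deleting $X$ and the capacities used by~$Q$. Deleting players increases neither the length nor the number of ties.

\begin{lemma}\label{le:safe}
If $Q$ is safe and $M_0$ is a \poa\ of the reduced instance, then $Q\cup M_0$ is a \poa.
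\end{lemma}
\begin{proof}
Suppose that $M$ dominates $Q\cup M_0$. Since $Q$ is safe, the rooms of $M$ outside $X$ form an assignment of the reduced instance, and all players who gain are in these rooms. This assignment dominates $M_0$, a contradiction.
\qed\end{proof}

It therefore suffices to find one safe partial assignment in polynomial time. For 3-person rooms we do so by studying how the top sets overlap. The last step of the proof follows pointers until a cycle closes, in the spirit of Gale's top trading cycles~\cite{SS74}.

\begin{theorem}[Finding a \poa, ties of length two, worst roommate counts, 3-person rooms]\label{th:three}
If lists are complete, all ties have length two, all capacities are 3, and the worst roommate counts, then a \poa\ can be found in polynomial time.
\end{theorem}

\begin{proof}
If some top set has three members, then it is the only ideal room of its owner, and so it is safe. Assume that all top sets have four members. We look for three configurations.
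\begin{enumerate}[(A)]
\item \emph{Three players whose top sets all contain the three of them.} The room formed by these players is ideal for each of them. The top sets of any two of them have at most five players in their union, so the two cannot have disjoint ideal rooms. Hence this room is safe.
\item \emph{Two players $a,b$ with $a\in N(b)$, $b\in N(a)$ and $|N[a]\cap N[b]|=3$.} Again, $a$ and $b$ cannot have disjoint ideal rooms. The only room that is ideal for both is $N[a]\cap N[b]$, so it is safe.
\item \emph{Two players $a,b$ with $|N[a]\cap N[b]|=2$.} Name the common players $u$ and $v$ so that $u\ne b$ and $v\ne a$. Then $N[a]\setminus\{v\}$ and $N[b]\setminus\{u\}$ are disjoint ideal rooms for $a$ and~$b$. No room is ideal for both, and any two disjoint ideal rooms for $a$ and $b$ cover the same six players, namely $N[a]\cup N[b]$. Among these pairs of rooms, one of minimum total cost is therefore safe.
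\end{enumerate}
Suppose that none of (A)--(C) occurs. Call $b\in N(a)$ an \emph{exit} of $a$ if $N[a]\cap N[b]=\{b\}$.

\smallskip\noindent\emph{Step 1: every player $a$ has an exit.} Otherwise, since (C) does not occur, $|N[a]\cap N[b]|\ge3$ for all $b\in N(a)$. If $a\notin N[b]$, this intersection is $N(a)$. If $a\in N[b]$, it is $N[a]$, since (B) does not occur. So $N(a)\subseteq N[b]$ for all three players $b\in N(a)$, which is configuration~(A).

\smallskip\noindent\emph{Step 2: every player $a$ has an exit $\sigma(a)$ such that no player $z$ has $N(z)=N[a]\setminus\{\sigma(a)\}$.} Let $N[a]=\{a,b,c,d\}$, where $b$ is an exit of~$a$. If $b$ is not suitable, then $N(z)=\{a,c,d\}$ for some~$z$. As $b$ is an exit, $z\ne b$, and hence $z\notin N[a]$. By Step~1, $z$ has an exit. It is not $a$, so we may assume that it is~$c$. Then $a,d\notin N[c]$, so $N[a]\cap N[c]\subseteq\{b,c\}$. Since (C) does not occur, $c$ is an exit of~$a$. If $c$ is not suitable either, then in the same way $N(z')=\{a,b,d\}$ for some $z'\notin N[a]$. Clearly $z'\ne z$. Thus $N[z]\cap N[z']=\{a,d\}$, which is configuration~(C).

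\smallskip\noindent\emph{Step 3: closing a cycle.} Start at any player $a_1$ and put $a_{h+1}=\sigma(a_h)$. Consecutive players are distinct, and some player eventually repeats. So there is a smallest $j$ such that $N[a_j]$ meets $N[a_i]$ for some $i\le j-2$. Take the largest such $i$, and let $I=N[a_i]\cap N[a_j]$. Apart from $I$, the only nonempty intersections among $N[a_i],\dots,N[a_j]$ are
\[
N[a_h]\cap N[a_{h+1}]=\{a_{h+1}\}\qquad(i\le h<j).
\]
We have $a_{i+1}\notin I$, because $N[a_{i+1}]\cap N[a_j]$ is empty if $j>i+2$ and equals $\{a_{i+2}\}$ otherwise. We also have $a_j\notin I$, because $a_j\in N(a_{j-1})$, while $N[a_i]\cap N[a_{j-1}]\subseteq\{a_{j-1}\}$. So $I$ is contained in both of the triples $N(a_j)$ and $N[a_i]\setminus\{\sigma(a_i)\}$. Step~2 rules out $|I|=3$, and the absence of (C) rules out $|I|=2$. Hence $I=\{v\}$ for some $v$. Define
\[
R_h=N[a_h]\setminus\{a_{h+1}\}\quad(i\le h<j),\qquad R_j=N[a_j]\setminus\{v\}.
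\]
These rooms are disjoint, and $R_h$ is ideal for $a_h$ for all $i\le h\le j$.

Consider any assignment in which $a_i,\dots,a_j$ all have ideal rooms. For $i\le h<j$, the players $a_h$ and $a_{h+1}$ are not roommates, as their top sets share only one player. So the room of $a_h$ is~$R_h$. In particular $v$ lives in $R_i$, which does not contain $a_j$. So the room of $a_j$ is~$R_j$. This shows that $\{R_i,\dots,R_j\}$ is safe.

All steps take polynomial time, and Lemma~\ref{le:safe} completes the proof.
\qed\end{proof}

The next two algorithms are forms of serial dictatorship in which a dictator is promised a cost rather than a room. This is the usual way to treat indifference~\cite{Sve94,ABH13}. In general, the number of ways to keep the promises grows exponentially. We choose the dictators adaptively so that these ways can be listed.

A \emph{scenario} is a partial assignment that covers all dictators appointed so far, has a dictator in each of its rooms, and gives no dictator more than her promised cost. At the start, the only scenario is the empty one. If an assignment keeps all promises, then its rooms that contain a dictator form a scenario.

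When a new dictator $v$ is appointed, we consider two kinds of \emph{candidates}. The first kind are the scenarios that cover~$v$. The second kind are the \emph{extensions} of the other scenarios, obtained by adding one room that contains~$v$. We promise $v$ the least cost she has in a candidate. The new scenarios are exactly the candidates attaining this cost. Indeed, each new scenario becomes an old one if we delete the room of $v$ in case it holds no earlier dictator.

The best extensions of a scenario $S$ are easy to describe when the worst roommate counts. Let $s$ be the smallest capacity unused by $S$, and let $p$ be the $(s-1)$th choice of $v$ among the uncovered players. Let $F(S,v)$ consist of $v$ and all uncovered players she ranks at least as high as~$p$. The least cost of $v$ in an extension of $S$ is the rank of $p$, and it is attained exactly when the added room lies in $F(S,v)$.

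\begin{theorem}[Finding a \poa, one tie of length two, worst roommate counts, $r_i$-person rooms]\label{th:onetie}
If lists are complete, each list is strict apart from at most one tie of length two, and the worst roommate counts, then a \poa\ can be found in polynomial time for arbitrary capacities.
\end{theorem}

\begin{proof}
We find a safe partial assignment and apply Lemma~\ref{le:safe}. Let $r$ be the smallest capacity. A top set of size $r$ is the only ideal room of its owner, so it is safe. Assume that all top sets have size $r+1$. Then the only tie of each player consists of her $(r-1)$th and $r$th choices.

Let $S$ be a scenario not covering $v$, and let $s$ and $p$ be as above. If $|F(S,v)|=s$, then $S$ has a unique best extension, and the added room has the smallest unused capacity. Otherwise $p$ belongs to the tie of $v$, so $F(S,v)\subseteq N[v]$. As $|F(S,v)|>s\ge r$, we get $F(S,v)=N[v]$. In this second case we say that $S$ \emph{splits}.

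Appoint an arbitrary first dictator. As long as some player is covered by some but not all scenarios, appoint such a player next. She cannot be an earlier dictator, so there are at most $n$ rounds. We show that after each round there is a single scenario, or the scenarios have one of two forms.
\begin{itemize}
\item A \emph{fan}: there are a dictator $a$ and a partial assignment $Q$ covering no player of $N[a]$, such that each scenario is $Q\cup\{R\}$ with $a\in R\subseteq N[a]$. Note that $R$ misses at most one player of $N[a]$.
\item A \emph{pair}: there are exactly two scenarios, $Q\cup Q_1$ and $Q\cup Q_2$, where each $Q_i$ uses the $|Q_i|$ smallest capacities left unused by~$Q$.
\end{itemize}
The first round produces a fan. Consider a later round with dictator~$v$. In both forms, exactly one scenario $S$ does not cover~$v$. If no extension of $S$ survives the round, then a fan or a single scenario remains. If only extensions of $S$ survive, then they form a fan with $a=v$ and $Q=S$ when $S$ splits, and there is only one of them otherwise.

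In the remaining case an extension $S\cup\{R\}$ survives along with an old scenario~$S'$. Let $R'$ be the room of $v$ in~$S'$. Then $v$ has the same cost in $R$ and in~$R'$. If $S$ splits, both rooms are ideal for $v$, so $R'\subseteq N[v]=F(S,v)$. This is impossible, since $R'$ contains an earlier dictator, and she is covered by~$S$. Hence $S\cup\{R\}$ is the only surviving extension, and $R$ has the smallest capacity unused by~$S$. It follows that a pair remains a pair.

If instead we had a fan, then $S=Q\cup\{N[a]\setminus\{v\}\}$ and $R'\subseteq N[a]$, so $R\cap R'=\{v\}$. Worst roommates of $v$ in $R$ and in $R'$ are thus distinct players of equal rank, and so they form her tie. Therefore $R\cup R'\subseteq N[v]$, which gives
\[
2r-1\le|R|+|R'|-1\le r+1.
\]
This forces $r=|R|=|R'|=2$, so $R'=\{a,v\}$ and $S'$ is the only surviving old scenario. The rooms $R$, $R'$ and $N[a]\setminus\{v\}$ all have the smallest capacity, so we have obtained a pair.

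In particular there are never more than $r+1$ scenarios, and the process takes polynomial time. When it stops, all scenarios cover the same set~$X$. Distinct scenarios of a fan cover distinct sets, so we have a single scenario or a pair. In a pair, $Q_1$ and $Q_2$ use initial segments of the same sorted list of capacities. These segments have equal sums, so they coincide.

Let $Q^*$ be a scenario of minimum total cost, and let $M$ be an assignment in which no player of $X$ is worse off than in~$Q^*$. Then $M$ keeps all promises, so it contains a scenario. This scenario covers $X$ and uses the same capacities as~$Q^*$. By the choice of $Q^*$, nobody is better off in it. Thus $Q^*$ is safe.
\qed\end{proof}

\begin{example}
Take two 3-person rooms and the lists below, where parentheses mark ties and the worst roommate counts.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
1:\ 2\ (3\ 4)\ 5\ 6 & 3:\ 5\ (4\ 6)\ 1\ 2 & 5:\ 6\ (3\ 4)\ 1\ 2\\
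2:\ 1\ (3\ 4)\ 5\ 6 & 4:\ 1\ (2\ 3)\ 5\ 6 & 6:\ 5\ (3\ 4)\ 1\ 2
\end{array}
\]
If player 1 is the first dictator and her tie is broken in favor of player 3, the result is $\{1,2,3\},\{4,5,6\}$. This is dominated by $\{1,2,4\},\{3,5,6\}$. The algorithm of Theorem~\ref{th:onetie} keeps the fan $\{1,2,3\}$, $\{1,3,4\}$, $\{1,2,4\}$ instead, and may appoint player 3 next. Her cost is 4 in the first scenario, 3 in the second, and 2 in the extension of the third. Only $\{1,2,4\},\{3,5,6\}$ survives.
\end{example}

With few rooms, the opposite rule for choosing dictators works: we appoint a player whom no scenario covers.

\begin{theorem}[Finding a \poa, short ties, worst roommate counts, few rooms]\label{th:few}
If lists are complete, ties have length at most $t$, there are $k$ rooms of arbitrary capacities, and the worst roommate counts, then a \poa\ can be found in time $n^{O(k^2t)}$.
\end{theorem}

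\begin{proof}
Let $r_1\le\dots\le r_k$, and let $U_j$ be the set of players covered by at least one scenario after $j$ rounds. While $U_j\ne P$, appoint a dictator $v\notin U_j$. After $j$ rounds every scenario has $j$ rooms, one for each dictator, so there are at most $k$ rounds. We show by induction that
\[
|U_j|\le r_1+\dots+r_j+j(t-1).
\]
It suffices to prove $|U_{j+1}\setminus U_j|\le r_{j+1}+t-1$, and we may assume that $|P\setminus U_j|\ge r_{j+1}$. Removing roommates does not increase the cost of a dictator. So by shrinking the rooms of any scenario, we obtain a scenario that uses $r_1,\dots,r_j$. It can be extended by a room holding $v$ and her $r_{j+1}-1$ best choices outside~$U_j$. Hence at most $r_{j+1}+t-2$ players outside $U_j$ have a rank within the cost promised to $v$. Counting $v$ as well gives the bound.

The rooms of the first $i$ dictators in a scenario form a scenario of round~$i$. They cover a subset of $U_i$ that misses at most $i(t-1)\le kt$ players. These subsets determine the scenario, so all scenarios can be listed by trying at most $(n+1)^{k^2t}$ possibilities. At the end $U_j=P$, so each scenario leaves at most $kt$ players uncovered and has at most $k^{kt}$ completions. We can thus list all assignments that keep the promises, and output one of minimum total cost. An assignment dominating it would keep the promises and have a smaller total cost.
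\qed\end{proof}

For the best roommate criterion, the serial dictatorship of~\cite{CFH19} extends directly from 3-person rooms to bounded capacities. So the bin packing that underlies the hardness proof for strict lists in~\cite{CFH19} is the only obstacle in that setting.

\begin{theorem}[Finding a \poa, strict lists, best roommate counts, bounded capacities]\label{th:beststrict}
If lists are strict and complete, all capacities are at most $c$, and the best roommate counts, then a \poa\ can be found in time $n^{O(c)}$.
\end{theorem}

\begin{proof}
The players take turns. Player $a$ selects the best player $f(a)$ such that some assignment keeps $a$ with $f(a)$ and also keeps all earlier selected pairs together. Such a player exists, since $a$ has a roommate in any assignment that respects the earlier pairs. Testing a choice amounts to packing the components of the graph of selected pairs into the rooms. We reject if a component has more than $c$ players. Otherwise we fill the rooms one by one by dynamic programming, storing the number of unused components of each size. This needs at most $(n+1)^c$ states.

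Let $M$ keep all selected pairs together, and suppose that nobody is worse off in $M'$ than in~$M$. Assume inductively that $M'$ respects the pairs selected before the turn of~$a$. Her best roommate in $M'$ is at least as good as $f(a)$, because she is not worse off. That roommate is not better than $f(a)$, by the selection rule. Since her list is strict, it is $f(a)$. So $M'$ respects this pair too, and $a$ is not better off in~$M'$. Hence $M$ is a \poa.
\qed\end{proof}

\subsection{Hard cases}

We say that finding a \poa\ is $\NP$-hard if a polynomial algorithm for it would imply $\PP=\NP$. The first two reductions use Lemma~\ref{le:ideal}, while the third needs a different argument. In all constructions, the players not mentioned in a list are appended to it in an arbitrary strict order. The device of holding a group together by a cycle of first choices is taken from~\cite{CFH19}.

\begin{theorem}[Finding a \poa, one tie of length two, best roommate counts, $r$-person rooms]\label{th:besthard}
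Fix $r\ge3$. If all capacities are $r$ and the best roommate counts, then finding a \poa\ is $\NP$-hard, even if each list is complete and strict apart from at most one tie of length two.
\end{theorem}

\begin{proof}
We reduce from \textsc{exact cover by $r$-sets}. For each element $x$, create a cyclically ordered group $B_x$ of $r-1$ players, each having her successor as her unique first choice. For each set $S$ of the family, create $r$ cyclically ordered players $p_{S,x}$, one for each $x\in S$. The list of $p_{S,x}$ starts with a tie between her successor and one member of~$B_x$. The number of players is divisible by $r$, and a room is ideal for a player exactly if it contains one of her first choices.

Given an exact cover, put $p_{S,x}$ with $B_x$ for all $S$ in the cover and all $x\in S$. Give the players of each other set a room of their own. This assignment is ideal.

Conversely, consider an ideal assignment. Each $B_x$ lies within one room, which has one more bed. Its occupant must have a first choice in $B_x$, so she is some $p_{S,x}$. Call such a player \emph{used}. An unused player $p_{S,x}$ must live with her successor, who is then unused as well. So for each $S$, either all or none of its players are used. The sets of the first kind form an exact cover. By Lemma~\ref{le:ideal}, any \poa\ reveals whether an exact cover exists.
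\qed\end{proof}

The next statement follows by combining the reduction of~\cite{CFH19} with the degree bound of~\cite{RKB13}. We include it because it shows that the tie length in Theorems~\ref{th:three} and~\ref{th:onetie} is optimal.

\begin{theorem}[Finding a \poa, one tie of length three, worst roommate counts, 3-person rooms]\label{th:tie3}
If all capacities are 3 and the worst roommate counts, then finding a \poa\ is $\NP$-hard, even if each list is complete and strict apart from at most one tie of length at most three.
\end{theorem}

\begin{proof}
The players are the vertices of an instance of \textsc{degree-4 triangle cover}. Each player puts one of her neighbors in her first class, and her remaining one, two or three neighbors in her second class. A room is ideal for her exactly if both roommates are her neighbors. So the ideal assignments are the partitions into triangles, and Lemma~\ref{le:ideal} applies.
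\qed\end{proof}

This approach breaks down for large rooms. Let all capacities be $r$, and join two players if each lies in the top set of the other. The ideal assignments are the partitions of this graph into $r$-cliques. If ties have length at most $t$, its maximum degree is at most $r+t-2$. By the result of~\cite{MM22} quoted in the Introduction, the existence of an ideal assignment can be decided in polynomial time whenever $r$ is fixed and $t<2r/3+1$. For $t=11$ this covers every $r\ge16$.

We must therefore extract a solution from an arbitrary \poa\ of an instance in which some players are bound to be disappointed. We do so with triples of rivals. In every assignment, some member of each triple is so badly off that she can be moved between distant rooms without loss.

\begin{theorem}[Finding a \poa, short ties, worst roommate counts, $r$-person rooms]\label{th:eleven}
Fix $r\ge3$. If all capacities are $r$ and the worst roommate counts, then finding a \poa\ is $\NP$-hard, even if lists are complete and all ties have length at most~11.
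\end{theorem}

\begin{proof}
Let $G=(V,E)$ be an instance of \textsc{switch orientation}, so $|E|=2|V|$. Let $U$ be a set of at least $r$ players and $a\in U$. By \emph{giving $a$ the top set $U$} we mean that her list starts with $r-2$ members of $U\setminus\{a\}$ in strict order, followed by one class formed by the other $|U|-r+1$ members.

\paragraph{Small rooms.} Let $r\le5$. Create a player for each edge, and a group $H_v$ of $r-2$ players for each vertex~$v$. There are $|V|$ rooms. The top set of a member of $H_v$ consists of $H_v$ and the four edges at~$v$. The top set of an edge $e=uv$ consists of $e$, $H_u$, $H_v$, and the edges compatible with $e$ at $u$ or at~$v$. It has between $2r-1$ and $2r+3$ members, so all ties have length at most $r+4\le9$.

In an ideal assignment, members of different groups are not roommates. Since there are as many groups as rooms, each room consists of one whole group $H_v$ and two edges at~$v$. These edges lie in each other's top sets. As $G$ is simple, they are compatible at $v$, so we have a solution of~$G$. Conversely, each solution gives an ideal assignment of this shape, and Lemma~\ref{le:ideal} applies. From now on let $r\ge6$.

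\paragraph{The players.} For each vertex $v$, create a group $H_v$ of $r-2$ \emph{hosts}. For each edge $e=uv$, create two groups $A_e$ and $B_e$ of $r-4$ hosts each, and a set $D_e$ of nine \emph{guests}. Divide $D_e$ into three cyclically ordered triples $T_e^u$, $T_e^v$ and~$L_e$. The successor $x^+$ of a guest $x$ in her triple is her \emph{rival}. Fix a set $K_e$ of two hosts in $B_e$, and put $W_e=A_e\cup B_e\cup D_e$. Then $|W_e|=2r+1$, and the number of players is
\[
(r-2)|V|+(2r+1)|E|=r\,(|V|+2|E|).
\]
So there are as many rooms as host groups.

\paragraph{The lists.} A host in $H_v$ has the top set $H_v\cup\bigcup_{e\ni v}T_e^v$, which gives a tie of length~11. Hosts in $A_e$ and in $B_e$ have the top sets $A_e\cup D_e$ and $B_e\cup D_e$, respectively, which gives ties of length~6.

A guest $x\in D_e$ has the top set $(A_e\cup D_e)\setminus\{x^+\}$, which gives a tie of length~5. Next she ranks $B_e\setminus K_e$ in strict order. Her list then continues as follows.
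\begin{itemize}
\item If $x\in L_e$, the next class is $K_e\cup\{x^+\}$.
\item If $x\in T_e^v$, the next class is $K_e$. It is followed by $H_v$ in strict order. Then comes one class, of size at most 10, consisting of $x^+$ and the triples $T_f^v$ of all edges $f$ compatible with $e$ at~$v$.
\end{itemize}
A host is \emph{content} if her room is ideal. A guest is content if she ranks none of her roommates below her rival. We prove that everybody is content in a given \poa\ if and only if $G$ has a solution.

\paragraph{From content players to a solution.} Suppose that everybody is content. Hosts of different groups are not roommates, so each room contains exactly one whole host group. The rooms of $A_e$ and $B_e$ contain four guests each, all from~$D_e$. The ninth guest of $D_e$ lives with some $H_v$, where $v$ is an end of $e$, and she belongs to~$T_e^v$. Give $e$ to~$v$. The room of $H_v$ has two guests, so $v$ receives exactly two edges. Since these guests are content, the two edges are compatible at~$v$.

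\paragraph{From a solution to content players.} Fix a solution of $G$, and let $M$ be any assignment. We construct an assignment $M'$ in which everybody is content and nobody is worse off than in~$M$. If $M$ is a \poa, then all costs in $M$ and $M'$ must agree, so everybody is content in $M$, as required.

Call a guest $x\in D_e$ \emph{privileged} if her room in $M$ lies in $W_e\setminus(K_e\cup\{x^+\})$. This happens exactly if she ranks all her roommates above~$K_e$. Call a guest $x\in T_e^v$ \emph{lucky} if her room in $M$ lies in $(W_e\cup H_v)\setminus\{x^+\}$. This happens exactly if she ranks all her roommates above her rival. A privileged member of $T_e^v$ is lucky.

Of any two members of a triple, one is the rival of the other. So the privileged members of a triple live in distinct rooms, and so do the lucky ones. Now
\[
|W_e\setminus K_e|=2r-1\qquad\text{and}\qquad|W_e\cup H_v|=3r-1.
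\]
Hence each triple has at most one privileged member, and each $T_e^v$ has a member who is not lucky.

In $M'$, every host group gets a room of its own. For each edge $e$ and each end $v$ of $e$, we place the triple $T_e^v$ as follows. Choose a member $z$ who is not lucky, and let $x=z^+$ and $y=x^+$, so that $y^+=z$. Put one of $x,y$ with $A_e$ and the other with $B_e$, in such a way that a privileged one goes with~$A_e$. If the solution gives $e$ to $v$, put $z$ with~$H_v$. Otherwise put $z$ in the room of~$x$.

At this point one of the rooms of $A_e$ and $B_e$ has three guests, and the other has two. Let $w$ be the privileged member of $L_e$, or any member if there is none. Put $w$ with $A_e$, put $w^+$ with $B_e$, and give the third member of $L_e$ the one bed that remains in these two rooms. Each $H_v$ has received two guests, whose edges are compatible at~$v$. Thus $M'$ is an assignment, and everybody is content in it.

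It remains to compare costs. All hosts have ideal rooms in~$M'$. So do all privileged guests, since each of them lives with $A_e$ and without her rival. The other guests are of three types.
\begin{itemize}
\item A member of $L_e$ who is not privileged has cost at least the rank of $K_e\cup\{x^+\}$ in $M$, where $x^+$ denotes her rival. She is content in $M'$, so she is not worse off.
\item A guest in the role of $x$ or $y$ who is not privileged has cost at least the rank of $K_e$ in~$M$. In $M'$, her room lies in $W_e$ and does not contain her rival, so her cost is at most this rank.
\item A guest in the role of $z$ is not lucky, so her cost in $M$ is at least the rank of her rival. She is content in $M'$, so she is not worse off.
\end{itemize}
Hence $M'$ has the required properties. Computing any \poa\ and checking whether everybody is content in it therefore decides \textsc{switch orientation}.
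\qed\end{proof}

Theorems~\ref{th:three}, \ref{th:onetie} and~\ref{th:beststrict}--\ref{th:tie3} yield the following classification. Its last point is the hardness result of~\cite{CFH19} for strict lists.

\begin{corollary}\label{co:main}
Assume $\PP\ne\NP$, and consider the problem of finding a \poa\ for complete lists.
\begin{enumerate}
\item Let all capacities be 3, and let ties have length at most $t$, where $t=1$ stands for strict lists. If the worst roommate counts, the problem is polynomial exactly for $t\le2$. If the best roommate counts, it is polynomial exactly for $t=1$.
\item Let every list have indifference at most $d$.
\begin{enumerate}[(a)]
\item If the worst roommate counts, the problem is polynomial exactly for $d\le1$, both for 3-person rooms and for arbitrary capacities.
\item If the best roommate counts and all capacities equal a fixed $r\ge3$, it is polynomial exactly for $d=0$.
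\item If the best roommate counts and the capacities are arbitrary, it is polynomial for no~$d$.
\end{enumerate}
\end{enumerate}
\end{corollary}

\section{Conclusion}

The two ways of evaluating a room react differently to indifference. For rooms of a fixed size $r\ge3$, a single tie per list already causes hardness if the best roommate counts. If the worst roommate counts, one tie of length two per list is harmless for all capacities, and any number of them is harmless for 3-person rooms. Large rooms do not make bounded ties harmless, even though they make ideal assignments easy to detect.

The main open case is the worst roommate criterion with several ties of length two per list and rooms of four or more beds. The proof of Theorem~\ref{th:three} depends on top sets having only four members. The proof of Theorem~\ref{th:onetie} depends on each list being strict below the top set. It would also be interesting to know whether the constant 11 in Theorem~\ref{th:eleven} can be lowered to 3 for all room sizes.

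\end{document}
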